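# High-Dimensional Asymptotics of Multi-Head Kernel Smoothing: Condensation, Degree Barrier, and Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nadaraya–Watson estimator on the sphere as the dimension $d$ and the sample size $L$ grow together. We determine its mean-squared error for general square-integrable targets when $L=e^{\alpha d}$, on both sides of the condensation transition. This settles a question left as a conjecture by Zavatone-Veth and Pehlevan (2024). We then find the optimal error of a signed combination of $H$ such estimators, that is, of an $H$-head softmax attention layer whose scores do not read the labels. Suppose the harmonic spectrum of the target has no gaps. When $L=e^{o(d)}$, no choice of weights learns any component of degree $H$ or higher, and the lower degrees follow an explicit learning curve with transitions at $L\asymp d^k$. When $L=e^{\alpha d}$ and the output weights are subexponential, the optimal error is that of an $H$-point extrapolation problem on an interval. In particular, $K+1$ heads learn a polynomial of degree $K$ from $L\gg d^K$ samples, while $K$ heads fail even with exponentially many. Our main tool is integration by parts conditionally on the query, which we make uniform in the attention weights by a cutoff built from leverage scores.

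## 1 Introduction

The Nadaraya–Watson (NW) estimator predicts the label of a query by a kernel-weighted average of the observed labels. With a Gaussian kernel on the sphere, the weights are a softmax of inner products, so the estimator is a single attention head. It is known to suffer from the curse of dimensionality. Kernel ridge regression (KRR), which is also linear in the labels, instead learns the degree-$k$ part of a target from about $d^k$ samples, and its learning curves are known exactly (Ghorbani et al., 2021; Xiao et al., 2022).

Much less is known about direct smoothing. Zavatone-Veth and Pehlevan (2024) used an analogy with the random energy model to predict the value of the NW estimator at a fixed query, for single-index targets. They left the mean-squared error as a conjecture with an undetermined correction term, and noted the lack of rigorous results in the joint limit. They also asked why direct smoothing performs so much worse than KRR. We address three questions.

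- **(a)** What is the mean-squared error of the NW estimator in high dimensions?
- **(b)** Can a few smoothers together avoid the exponential sample size?
- **(c)** What is the smallest error that $H$ smoothers can achieve?

**Main Contributions.**

1. We compute the limiting error of the NW estimator at exponential sample sizes, for every bandwidth and noise level (Theorem 3.1). The conjectured correction term is in general of order one, even in the uncondensed phase.
2. At subexponential sample sizes, we find the optimal error of $H$ heads (Theorem 4.1). The lower bound allows weights of any size and with any dependence on the query.
3. At exponential sample sizes, we identify the optimal error with the value of an extrapolation problem (Theorem 4.2). Here the output weights are assumed to be at most $e^{o(d)}$.

### 1.1 Our Approach: Integrating by Parts Given the Query

We start from an idea that Chen, Sheen, Wang and Yang (2024) developed for in-context linear regression. They fix the query and apply Stein's lemma to the context. This ties the mean attended covariate to the squared norm of the attention vector. It also shows that a head with small scores acts as an exponential tilt of the covariate distribution.

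We use this idea in two ways. For one head, we read the Stein identity backwards: the location of the attended points determines the norm of the attention vector, and hence the variance. For $H$ heads, the total weight is a sum of $H$ exponentials, so a product of $H$ first-order differential operators annihilates it. Integrating by parts $H$ times then bounds its high moments by its low moments.

**Theorem 1.1 (Degree barrier, informal).** *Let $L\asymp d^{\kappa}$ with $\kappa>0$ not an integer, and suppose the spectrum of the target has no gaps. The best $H$-head smoother learns the components of degree less than $\min\{H,\kappa\}$, and nothing else.*

The difficulty is that heads may saturate, or nearly coincide and cancel with very large coefficients. Approximating each head separately is then useless. We work instead with the whole span of the $H$ exponentials.

**Organization of the paper.** Section 2 defines the model. Section 3 treats one kernel and Section 4 treats several. Section 5 gives further consequences. Complete proofs are in the appendices.

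### 1.2 Related Work

The condensation threshold and the typical attended overlap in Theorem 3.1 were computed by Lucibello and Mézard (2024) and Zavatone-Veth and Pehlevan (2024), following Derrida (1981). Biroli and Mézard (2024) treat density estimation in the same regime. The participation ratio $1-\beta_c/\beta$ is classical for the random energy model (Mézard and Montanari, 2009), and obtaining overlaps by integration by parts is standard in spin-glass theory.

Combining bandwidths to cancel bias is the generalized jackknife (Schucany and Sommers, 1977). For linear tasks, Cui et al. (2024) showed that two attention heads improve on one. He et al. (2025) found that a positive and a negative head emulate a debiased gradient step. Our upper bound in Theorem 4.1 extends this mechanism to higher finite differences. Chen et al. (2024) prove optimality results for linear tasks, with equiangular and bounded weights in the multi-head case. They also show that a head tuned to a linear task transfers poorly to nonlinear ones, which they name as a future direction.

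Letey et al. (2026) show that linear attention extracts only the linear component of a single-index target. Other work on nonlinear tasks adds depth, feature maps or matched activations (Cheng et al., 2023; Hsu et al., 2026; Gu et al., 2026). Hsu and Xu (2026) and Rajaraman et al. (2026) bound head counts by the threshold degree of a Boolean function. Their bounds concern exact computation and follow by clearing denominators. We know of no earlier determination of the optimal $H$-head error for nonlinear regression in high dimensions.

Our proofs also use three familiar devices: Prony's annihilation of exponential sums, exchangeability of leverage scores (e.g., Forster and Warmuth, 2002), and a pointwise Remez inequality in the spirit of Borwein and Erdélyi (2000). We prove the versions we need.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$. Limits are taken as $d\to\infty$ with $H$ fixed, $L\to\infty$, and
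$$\frac{\log L}{d}\to\alpha\in[0,\infty).$$
We write $\rho=\sqrt{1-e^{-2\alpha}}$. Let $N_k\sim d^k/k!$ be the dimension of the space of spherical harmonics of degree $k$.

### 2.1 Multi-Head Kernel Smoothers

Given data $(x_l,y_l)_{l\le L}$ and a query $q$, an $H$-head smoother predicts
$$\hat y=\sum_{l=1}^L a_ly_l,\qquad a_l=\sum_{h=1}^H\mu_h\,p_l^{(h)},\qquad p^{(h)}_l=\frac{e^{d\,\theta_h\cdot x_l}}{\sum_{j}e^{d\,\theta_h\cdot x_j}}. \tag{2.1}$$
The score vectors $\theta_h\in\mathbb R^d$ and output weights $\mu_h\in\mathbb R$ are arbitrary measurable functions of $q$. We call the smoother *isotropic* if $\theta_h=\beta_hq$ and the numbers $\beta_h,\mu_h$ do not depend on $q$. The NW estimator is the isotropic smoother with $H=1$ and $\mu_1=1$. The loss is $\mathcal L=\mathbb E(\hat y-f(q))^2$.

### 2.2 Regression Tasks on the Sphere

**Assumption 2.1 (Data).** The points $q,x_1,\dots,x_L$ are i.i.d. uniform on $\mathbb S$. The labels are $y_l=f(x_l)+\varepsilon_l$, with independent centered noise of variance $\sigma^2\ge0$. The target $f\in L^2(\mathbb S)$ is independent of these variables, and its law is orthogonally invariant. Let $\lambda_k^{(d)}$ be the expected squared norm of its degree-$k$ harmonic component. The sequence $(\lambda^{(d)}_k)_{k\ge0}$ converges in $\ell^1$ to $(\lambda_k)_{k\ge 0}$.

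The loss of an isotropic smoother does not change when the target is rotated. Our results on isotropic smoothers therefore also hold for every deterministic sequence of targets with the stated spectrum.

For example, let $f(x)=g(\sqrt d\,v\cdot x)$, with $v$ a unit vector and $g$ continuous of polynomial growth. Then $\lambda_k=\hat g_k^2$, where $\hat g_k$ is the $k$-th normalized Hermite coefficient. Indeed, each $\lambda_k^{(d)}$ converges to $\hat g_k^2$ and their sum converges to $\sum_k\hat g_k^2$, which gives convergence in $\ell^1$.

Section 4 needs one more condition.

**Assumption 2.2 (No gaps).** We have $\lambda_1>0$, and $\lambda_k>0$ implies $\lambda_j>0$ for all $j<k$.

## 3 The Nadaraya–Watson Estimator: Bias and Condensation

**Theorem 3.1 (Loss of the NW estimator).** *Under Assumption 2.1, let $\alpha>0$ and fix $\beta>0$. Define*
$$\beta_c=\frac{\rho}{1-\rho^2},\qquad r=\min\Big\{\frac{\sqrt{1+4\beta^2}-1}{2\beta},\ \rho\Big\}.$$
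*The NW estimator with kernel $e^{\beta d\,q\cdot x}$ satisfies*
$$\mathcal L\ \longrightarrow\ \underbrace{\sum_{k\ge0}\lambda_k(1-r^k)^2}_{\text{Bias}}+\underbrace{\Big(1-\frac{\beta_c}{\beta}\Big)_+\Big(\sigma^2+\sum_{k\ge0}\lambda_k(1-r^{2k})\Big)}_{\text{Condensation variance}}. \tag{3.1}$$

See Appendix B for the proof.

**The Conjectured Error.** Zavatone-Veth and Pehlevan (2024, Eq. (29)) consider noiseless single-index targets whose link is positively homogeneous of degree $k$. They write the relative error as $(1-r^k)^2+\delta$ and leave $\delta$ undetermined. By homogeneity, their target is a multiple of the one in Section 2.2. The relative error is therefore (3.1), with $\lambda_j=\hat g_j^2$ and $\sigma=0$, divided by $\sum_j\hat g_j^2$. This determines $\delta$ for every such link.

- For $g(t)=t$, we get $\delta=(1-\beta_c/\beta)_+(1-r^2)$.
- For $g(t)=t^2$ and $\beta\le\beta_c$, we get $\delta=-(1-r^2)^2/3$.

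So the error is governed by the Hermite spectrum of the link, and its degree of homogeneity does not suffice to predict it.

**The Best Bandwidth Is Critical.** The bias decreases until $\beta=\beta_c$ and is constant afterwards. The variance vanishes up to $\beta_c$ and then increases. Hence $\beta_c$ is optimal for every target and noise level.

## 4 Optimal Loss of Multi-Head Smoothers

### 4.1 Subexponential Samples: One Degree per Head

Write $\Gamma=\sigma^2+\sum_{k\ge1}\lambda_k$.

**Theorem 4.1 (Learning curve).** *Under Assumptions 2.1 and 2.2, let $\alpha=0$. The infimum of the loss over all $H$-head smoothers equals*
$$\sum_{k=1}^{H-1}\frac{\lambda_k\Gamma}{\Gamma+\lambda_kL/N_k}+\sum_{k\ge H}\lambda_k+o(1). \tag{4.1}$$
*The same formula holds for the infimum over isotropic smoothers.*

See Appendices D.2 and D.3 for the proof.

**Direct Smoothing Reaches the KRR Plateaus.** Let $L\asymp d^\kappa$ with $\kappa$ not an integer and $H>\kappa$. Then (4.1) tends to $\sum_{k>\kappa}\lambda_k$, which is also the error of KRR (Ghorbani et al., 2021). No kernel matrix needs to be inverted. On these plateaus, the gap between NW and KRR comes from using a single bandwidth.

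**The Role of the Gap Condition.** A head can amplify degree $k$ only by amplifying the lower degrees more, and other heads must cancel the excess. If the lower degrees are absent from the target, less cancellation is needed. This is why one head can learn a purely linear target, as Chen et al. (2024) show for Gaussian covariates.

### 4.2 Exponential Samples: Optimal Extrapolation

Define
$$\mathcal E_H(\rho)=\inf_{\mu\in\mathbb R^H,\ r\in[-\rho,\rho]^H}\ \sum_{k\ge0}\lambda_k\Big(1-\sum_{h=1}^H\mu_hr_h^k\Big)^2 .$$
This is the least mean-squared error for predicting the value at $t=1$ of a Gaussian power series with coefficient variances $\lambda_k$, from $H$ of its values in $[-\rho,\rho]$.

**Theorem 4.2 (Extrapolation formula).** *Under Assumptions 2.1 and 2.2, let $\alpha>0$.*

*(i) Every sequence of $H$-head smoothers with $\sup_{q,h}|\mu_h|\le e^{o(d)}$ satisfies $\liminf\mathcal L\ge\mathcal E_H(\rho)$.*

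*(ii) For every $\epsilon>0$, some isotropic smoother with $\beta_h,\mu_h$ independent of $d$ satisfies $\lim\mathcal L\le\mathcal E_H(\rho)+\epsilon$.*

See Appendix D.4 for (i) and Appendix B for (ii).

**Corollary 4.3 (Head count for polynomials).** *Suppose $\lambda_k>0$ exactly when $k\le K$, where $K\ge1$. If $H\ge K+1$, vanishing loss is achievable if and only if $L/d^K\to\infty$. If $H\le K$, the loss stays bounded away from zero for every $\alpha<\infty$, under the weight bound of Theorem 4.2 when $\alpha>0$.*

*Proof.* For $\alpha=0$, use (4.1). For $\alpha>0$ and $H>K$, Lagrange interpolation gives $\mathcal E_H=0$. For $\alpha>0$ and $H\le K$, put $s_k=\sum_h\mu_hr_h^k$ and $\prod_h(t-r_h)=\sum_k\pi_kt^k$. Then $\sum_k\pi_k(1-s_k)=\prod_h(1-r_h)\ge(1-\rho)^H$, while $\sum_k|\pi_k|\le2^H$. Hence $\mathcal E_H\ge\big(\frac{1-\rho}2\big)^{2H}\min_{k\le H}\lambda_k$. ∎

### 4.3 Proof Sketch for the Lower Bounds

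Given $q$, the weights depend only on a projection of the covariates to $H+1$ dimensions. Each head concentrates at one point of the ball of radius $\rho$ in that space, which we call its *node*. When $\alpha=0$, all nodes are at the origin.

The central claim is that $n$ heads with a common node have negligible centered moments of order $n$ and higher (Proposition C.3). They therefore act on polynomials like a differential operator of order less than $n$ at the node. Learning degree $k$ requires mapping $(q\cdot x)^k$ to $1$. An operator of order less than $H$ at the origin maps it to $0$ for $k\ge H$, which gives the degree barrier. At general nodes, these operators are limits of $H$-point rules, which gives $\mathcal E_H$.

## 5 Extensions

### 5.1 Attention Layers

Consider an attention layer on tokens $(x_l,y_l)$ with scores $x_l^\top W_hq$ and values $\mu_hy_l+v_h\cdot x_l$. Its output is a smoother (2.1) plus $\sum_{h,l}p_l^{(h)}v_h\cdot x_l$.

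Replace $(x_l,q,f)$ by $(-x_l,-q,f(-\,\cdot))$. This preserves the law of the data and the error of the smoother, but flips the sign of the extra term. The extra term can therefore only increase the loss. Theorems 4.1 and 4.2 thus also give the optimal in-context loss of such layers.

### 5.2 The Barrier Ends at Exponential Sample Sizes

Let $\alpha>0$. Choose distinct $r_h\in(0,\rho)$, and let $\mu_h$ be the Lagrange weights for extrapolation to $1$. Then $s_k=\sum_h\mu_hr_h^k$ equals $1$ for $k<H$. For $k\ge H$, Newton's interpolation formula gives $0<s_k<1$, since the divided differences of $t^k$ of order at most $H$ are positive on $(0,1]$. Hence $\mathcal E_H(\rho)<\sum_{k\ge H}\lambda_k$ whenever this sum is positive. So the condition $\log L=o(d)$ in Theorem 4.1 cannot be weakened.

## 6 Conclusion and Future Work

We have determined the high-dimensional loss of the NW estimator and the optimal loss of $H$ such estimators combined. Below exponential sample sizes, each head adds one polynomial degree.

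Our results do not cover scores that depend on the labels, optimal losses for spectra with gaps, or exponentially large output weights when $\alpha>0$. They also do not say whether training finds the optimal weights.

## A Additional Notations and Organization of the Appendices

Constants $C,c>0$ do not depend on $d$ and may change from line to line. "Whp" means with probability tending to one.

**Harmonics.** Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. Let $Y_k:\mathbb S\to\mathbb R^{N_k}$ be the harmonic feature map, normalized so that $\langle Y_k(x),Y_k(x')\rangle=Q_k(x\cdot x')$. We use the standard facts
$$Q_k(t)=(1+o(1))t^k+\sum_{1\le j\le k/2}O(d^{-j})\,t^{k-2j},\qquad \mathbb E_x[Q_j(q\cdot x)Y_k(x)]=\frac{\mathbf 1\{j=k\}}{N_k}Y_k(q). \tag{A.1}$$
Also, $\sqrt d\,q\cdot x$ has bounded moments of every order. Orthogonal invariance gives $\mathbb E f(x)f(x')=\sum_k\lambda_k^{(d)}Q_k(x\cdot x')$. Hence $\mathcal L=\mathbb E\,\ell$, where
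$$\ell=\sum_k\lambda^{(d)}_k\|\Delta_k\|^2+\sigma^2\|a\|^2,\qquad \Delta_k=\sum_la_lY_k(x_l)-Y_k(q). \tag{A.2}$$

**Reduction to Fixed Dimension.** For each $d$, fix a query at which the conditional loss is at most $\mathcal L$, and condition on it. For isotropic smoothers, every query gives exactly $\mathcal L$. The parameters $\theta_h,\mu_h$ are now deterministic.

Choose a subspace of dimension $m=H+1$ containing $q$ and all $\theta_h$. Identify it with $\mathbb R^m$ so that $q=e_1$. The projections $w_l$ of the $x_l$ have density
$$\varrho(w)=c_d\,\nu(w)^{D/2},\qquad \nu(w)=1-|w|^2,\qquad D=d-m-2,\qquad c_d\asymp d^{m/2}.$$
We also write $\varrho$ for the corresponding measure, and put $t_l=q\cdot x_l$. Rescale $\theta_h$ by $d/D$, so that $p_l^{(h)}=e^{D\theta_h\cdot w_l}/Z_h$.

It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that each $\theta_h/(1+|\theta_h|)$ converges.

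Since $L\varrho(w)=\exp\big(D[\alpha+\frac12\log\nu(w)]+o(d)\big)$ and $L\to\infty$, every $\epsilon>0$ satisfies
$$L\varrho(|w|>\rho+\epsilon)\le e^{-cd},\qquad L\varrho(B(w_0,\epsilon))\to\infty\quad\text{if }|w_0|\le\rho. \tag{A.3}$$
In particular, whp all $|w_l|\le\rho+\epsilon$.

**Roadmap.** Appendix B locates a single head and computes the loss of isotropic smoothers. Appendix C proves the moment bound for a group of heads. Appendix D proves the optimality results.

## B Locating a Single Head

In this appendix, $\alpha>0$. Fix a head and drop its index. Put $\varphi_\theta(w)=\theta\cdot w+\frac12\log\nu(w)$. The functions $\varphi_\theta/(1+|\theta|)$ converge uniformly on compact subsets of the open unit ball. The limit is either strictly concave, or linear and nonzero. It therefore has a unique maximizer $w^*$ on $\{|w|\le\rho\}$, which is the *node* of the head.

**Lemma B.1.** *For every $\epsilon>0$ there are $\epsilon',c>0$ such that whp:*

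*(i) $L\varrho(w)e^{D\theta\cdot w}/Z\le e^{-cd}$ whenever $|w|\le\rho+\epsilon'$ and $|w-w^*|\ge\epsilon$;*

*(ii) $\sum_{l:\,|w_l-w^*|\ge\epsilon}p_l\le e^{-cd}$;*

*(iii) if $|w^*|<\rho$, then $L\int e^{D\theta\cdot w}\varrho/Z\le e^{\epsilon d}$.*

*Proof.* By (A.3), whp the ball $B(w^*,\epsilon')$ contains at least half its expected number of points. On this event,
$$Z\ge Z_-:=\exp\big(D[\alpha+\varphi_\theta(w^*)-C\epsilon'(1+|\theta|)]\big).$$
For large $d$,
$$L\varrho(w)e^{D\theta\cdot w}/Z_-\le\exp\big(D[\varphi_\theta(w)-\varphi_\theta(w^*)+C\epsilon'(1+|\theta|)]\big). \tag{B.1}$$
For small $\epsilon'$, uniqueness of the maximizer makes the bracket at most $-c$ on the set in (i). This proves (i).

For (ii), whp no point lies beyond radius $\rho+\epsilon'$. Apply Markov's inequality to the sum of $e^{D\theta\cdot w_l}/Z_-$ over the points in the set in (i), and decrease $c$.

In case (iii), $\theta$ has a finite limit $\theta_\infty$. By concavity, $w^*$ maximizes $\varphi_{\theta_\infty}$ on the whole unit ball. Integrating (B.1) with $\epsilon'$ small proves (iii). ∎

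**Proof of Theorem 3.1 and Theorem 4.2(ii).** An isotropic head with fixed parameter $\beta\in\mathbb R$ has node $rq$, where $r$ maximizes $\beta t+\frac12\log(1-t^2)$ on $[-\rho,\rho]$. Thus $r/(1-r^2)$ is $\beta$ clipped to $[-\beta_c,\beta_c]$. For $\beta>0$, this is the $r$ of Theorem 3.1.

The variable $t_l$ has density proportional to $(1-t^2)^{(d-3)/2}$. Integration by parts gives $(d-1)\mathbb E[t\,g(t)]=\mathbb E[(1-t^2)g'(t)]$. Apply this to $p_l$ as a function of $t_l$, and sum over $l$:
$$(d-1)\,\mathbb E\sum_lp_lt_l=\beta d\ \mathbb E\sum_l(1-t_l^2)\,p_l(1-p_l).$$
By Lemma B.1(ii), we may replace $t_l$ by $r$ in both sums, with error $o(1)$. So $r=\beta(1-r^2)(1-\mathbb E\|p\|^2)+o(1)$. For $\beta\neq0$, this means
$$\mathbb E\|p\|^2\to(1-\beta_c/|\beta|)_+. \tag{B.2}$$
For $\beta=0$, we have $\|p\|^2=1/L\to0$.

Write $x_l=t_lq+\sqrt{1-t_l^2}\,\xi_l$. The unit vectors $\xi_l\perp q$ are independent, uniform, and independent of the $t_l$. By (A.1), for $l\ne j$, the conditional mean of $|Q_k(x_l\cdot x_j)-(t_lt_j)^k|$ given the $t$'s is $o(1)$, uniformly. For isotropic heads $p,p'$ with nodes $rq,r'q$, Lemma B.1(ii) now gives
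$$\mathbb E\sum_{l,j}p_lp'_j\,Q_k(x_l\cdot x_j)=(rr')^k+\big(1-(rr')^k\big)\mathbb E\langle p,p'\rangle+o(1),\qquad \mathbb E\sum_lp_lQ_k(t_l)\to r^k.$$

For the NW estimator, it follows that
$$\mathbb E\|\Delta_k\|^2=(1-r^k)^2+(1-r^{2k})\,\mathbb E\|p\|^2+o(1).$$
These terms are bounded uniformly in $k$, so we may sum them in (A.2). With (B.2), this proves Theorem 3.1.

For Theorem 4.2(ii), choose $r_h\in(-\rho,\rho)$ and $\mu_h$ that come within $\epsilon$ of $\mathcal E_H(\rho)$. Set $\beta_h=r_h/(1-r_h^2)$. Then $\mathbb E\|p^{(h)}\|^2\to0$ for all $h$. The same computation gives $\mathcal L\to\sum_k\lambda_k(1-\sum_h\mu_hr_h^k)^2$. ∎

## C Moments of a Cluster of Heads

If $\alpha=0$, we assign every head the node $0$ and place no restriction on $\mu_h$. If $\alpha>0$, we assume $|\mu_h|\le e^{o(d)}$. A *cluster* is the set of all heads with a given node.

Fix a cluster, label its heads $1,\dots,n$, and call its node $w_0$. Put $u=w-w_0$ and $u_l=w_l-w_0$. Define
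$$E=\operatorname{span}\{e^{D\theta_h\cdot w}:h\le n\},\qquad b(w)=\sum_{h\le n}\mu_he^{D\theta_h\cdot w}/Z_h\in E.$$
For $F\in E$, write $\|F\|^2=\sum_lF(w_l)^2$. Set $S=1+\|b\|$.

### C.1 Replacing Sums by Integrals

**Lemma C.1 (Cutoff).** *Fix $\delta\in(0,1)$. For large $d$ there is a random smooth function $\chi:\mathbb R^m\to[0,1]$, supported in a fixed compact subset of the open unit ball. Its derivatives vanish where $\chi=1$ and satisfy $|\partial^\gamma\chi|\le CD^{|\gamma|}$ for $|\gamma|\le H$. On an event $\Omega$ of probability at least $1-\delta$:*

*(a) $|F|\le C\|F\|$ on $\operatorname{supp}\chi$, for all $F\in E$;*

*(b) $L\varrho(\chi\ne1)\le C$;*

*(c) for each bounded deterministic $g$, there is a random variable $\xi_g$ with $\mathbb E[\xi_g^2\mathbf 1_\Omega]\le C$ such that, for all $F\in E$,*
$$\Big|\sum_lF(w_l)g(w_l)-L\int Fg\chi\varrho\,\Big|\le\xi_g\|g\|_\infty\|F\|.$$

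*The constant $C$ depends only on $\delta,H,\rho$.*

*Proof.* **Step 1: a ghost sample.** Draw $L'=\lfloor\delta L/(4H)\rfloor$ further independent points from $\varrho$, and let $\|F\|'$ be the corresponding empirical norm. It is almost surely a norm on $E$, because nonzero elements of $E$ are analytic and $L'\ge H$. Define
$$\mathsf K(w)=\sup_{F\ne0}\,(F(w)/\|F\|')^2.$$

The leverage of a point $v_i$ in a finite set $\{v_j\}$ is $\sup_FF(v_i)^2/\sum_jF(v_j)^2$. The leverages are the diagonal entries of a projection matrix, so they sum to $\dim E\le H$. We use this twice.

First, add one independent point $w$ to the ghost sample. Its leverage is $\mathsf K(w)/(1+\mathsf K(w))$, and by exchangeability its mean is at most $H/(L'+1)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$L\int\min\{\mathsf K,1\}\,\varrho\le C. \tag{C.1}$$

Second, take the union of the two samples. The total leverage of the ghost points has mean at most $HL'/(L+L')\le\delta/4$. With probability at least $1-\delta/2$, it is at most $1/2$. In that case $(\|F\|')^2\le\frac12\big((\|F\|')^2+\|F\|^2\big)$, so
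$$\|F\|'\le\|F\|\quad\text{for all }F\in E. \tag{C.2}$$
Let $\Omega$ be the event that (C.1) and (C.2) both hold.

**Step 2: a Remez inequality.** Let $\mathsf T_v$ denote translation by $v$. For any vectors $v_h$, the operator $\prod_h(1-e^{-D\theta_h\cdot v_h}\mathsf T_{v_h})$ annihilates $E$. If $\theta_h\cdot v_h\ge0$ for all $h$, expanding the product gives
$$|F(w)|\le\sum_{\emptyset\ne I\subseteq[n]}\Big|F\Big(w+\sum_{h\in I}v_h\Big)\Big|.$$
Draw the $v_h$ independently and uniformly from $\{|v|\le1/(HD),\ \theta_h\cdot v\ge0\}$. Each point on the right lies in $B(w,1/D)$ and has density at most $CD^m$.

By a union bound, there is $c_0=c_0(H)>0$ with the following property. If $\{\mathsf K>1\}\cap B(w,1/D)$ has volume less than $c_0D^{-m}$, then with positive probability all these points avoid $\{\mathsf K>1\}$. In that case $\mathsf K(w)\le4^H$. We take $c_0$ smaller than the volume of the unit ball.

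**Step 3: the cutoff.** Put $\rho_1=(1+\rho)/2$ and $\mathcal B=\{\mathsf K>1\}\cup\{|w|>\rho_1\}$. Let $\psi\ge0$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ below $1/3$ and to $0$ above $2/3$. Define
$$U(w)=D^m\int_{\mathcal B}\psi(D(w-v))\,dv,\qquad\chi=\zeta(U/c_0).$$
The claims about derivatives follow from the chain rule. On $\operatorname{supp}\chi$ we have $U<c_0$, so $|w|\le\rho_1+1/D$ and $\mathsf K\le4^H$. With (C.2), this proves (a).

For (b), the region $|w|>\rho_1-2/D$ contributes $o(1)$ by (A.3). Elsewhere, $U$ involves only $\{\mathsf K>1\}$, and $\varrho$ changes by a bounded factor over distance $2/D$. Since $\chi\ne1$ implies $U>c_0/3$, the contribution is at most $CL\varrho(\mathsf K>1)$. This is bounded by (C.1).

For (c), take a $\|\cdot\|'$-orthonormal basis $(F_i)$ of $E$, so that $\mathsf K=\sum_iF_i^2$. Condition on a ghost sample satisfying (C.1). The variables $\sum_l(F_ig\chi)(w_l)-L\int F_ig\chi\varrho$ are centered, with total variance at most
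$$\|g\|_\infty^2\,L\int\mathsf K\chi^2\varrho\le C\|g\|_\infty^2.$$
Cauchy–Schwarz and (C.2) then control the corresponding difference for every $F$. The remaining term $\sum_l(Fg(1-\chi))(w_l)$ has absolute value at most $\|g\|_\infty\|F\|\cdot\#\{l:\chi(w_l)\ne1\}^{1/2}$. The count has bounded conditional mean by (b). ∎

**Lemma C.2 (Localization).** *For every $\epsilon>0$ there is $c>0$ such that on $\Omega$, outside an event of probability $o(1)$,*
$$\sum_{l:\,|u_l|>\epsilon}|b(w_l)|+L\int_{\operatorname{supp}\chi\,\cap\,\{|u|>\epsilon\}}|b|\varrho\le e^{-cd}S, \tag{C.3}$$
$$L\int|b|\chi\varrho\le e^{\epsilon d}S. \tag{C.4}$$

*Proof.* If $\alpha=0$, both bounds follow from Lemma C.1(a), (A.3) and $L=e^{o(d)}$.

Let $\alpha>0$, and recall that $|\mu_h|\le e^{o(d)}$. Lemma B.1(ii) bounds the sum in (C.3). Lemma B.1(i) bounds the integral over $|w|\le\rho+\epsilon'$. Lemma C.1(a) and (A.3) bound the rest of the integral.

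If $|w_0|<\rho$, then (C.4) follows from Lemma B.1(iii). If $|w_0|=\rho$, then $L\varrho(B(w_0,\epsilon_1))\le e^{\epsilon d/2}$ for small $\epsilon_1$. Use Lemma C.1(a) on this ball and (C.3) outside it. ∎

### C.2 High Moments Are Negligible

For a multi-index $\gamma$, put $M_\gamma=\sum_lb(w_l)u_l^\gamma$.

**Proposition C.3.** *For every fixed $\gamma$ with $|\gamma|\ge n$,*
$$M_\gamma=o_P(1)\cdot\Big(S+\max_{|\omega|<n}|M_\omega|\Big).$$

*Proof.* Fix $\delta$, and then a small $\eta\in(0,1/2)$. Below, $C$ may depend on $\delta$ and on the sequence of heads, but not on $\eta$. Put $\epsilon=\eta^{n+2}$, and let $c$ be the constant in (C.3). Choose $\tau\in(0,\epsilon/2]$ with $\tau\log(2/\eta)\le c/2$, and set $k_0=\lfloor\tau d\rfloor$. For large $d$,
$$(k_0+2n)/D\le\epsilon,\qquad(2/\eta)^{k_0+2n}e^{-cd}=o(1). \tag{C.5}$$
We work on $\Omega$, assuming (C.3), and assuming (C.4) with exponent $\tau/2$.

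Define
$$\Lambda(g)=L\int bg\chi\varrho,\qquad \Big\|\sum_\gamma g_\gamma u^\gamma\Big\|_\eta=\sum_\gamma|g_\gamma|\eta^{|\gamma|},\qquad \mathcal N=\max_{|\gamma|\le k_0+2n}\frac{|\Lambda(u^\gamma)|}{\eta^{|\gamma|}}.$$
Then $|\Lambda(g)|\le\mathcal N\|g\|_\eta$ whenever $\deg g\le k_0+2n$. We will bound $\mathcal N$ in terms of the moments of order less than $n$.

**Step 1: the top degrees.** Let $k_0<|\gamma|\le k_0+2n$. Splitting the integral at $|u|=\epsilon$ gives
$$|\Lambda(u^\gamma)|\le\big(\epsilon^{|\gamma|}e^{\tau d/2}+2^{|\gamma|}e^{-cd}\big)S=o(1)\,\eta^{|\gamma|}S, \tag{C.6}$$
by $\epsilon\le\eta/2$ and (C.5).

**Step 2: integration by parts.** Let $v_h$ be vectors with $|v_h|$ and $|v_h\cdot\theta_h|$ bounded. The commuting operators $\mathcal D_h=D^{-1}\partial_{v_h}-v_h\cdot\theta_h$ satisfy $\mathcal D_he^{D\theta_h\cdot w}=0$. Their Lebesgue adjoints obey $\mathcal D_h^*(\nu^hg\varrho)=\nu^{h-1}(T_hg)\varrho$, where
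$$T_hg=\big[(1+2h/D)\,v_h\cdot w-\nu\,v_h\cdot\theta_h\big]g-\nu D^{-1}\partial_{v_h}g.$$
Each $T_h$ raises the degree of a polynomial by at most two. For $j\le n$ and $|\omega|\le k_0$, integration by parts gives
$$L\int(\mathcal D_1\cdots\mathcal D_jb)\,\nu^ju^\omega\chi\varrho=\Lambda(T_1\cdots T_ju^\omega)+R_j(\omega), \tag{C.7}$$
where $R_j(\omega)$ collects the terms in which $\chi$ is differentiated.

These terms are integrals over $\operatorname{supp}\chi\cap\{\chi\ne1\}$, and each derivative in them carries a factor $D^{-1}$. With these factors, the derivatives of $\chi$ are bounded by $C$ and those of $\nu^j\varrho$ by $C\varrho$. Those of $u^\omega$ are bounded by $C\max\{|u|,\epsilon\}^{|\omega|}$, because $|\omega|/D\le\epsilon$. Lemma C.1(a,b), (C.3) and (C.5) therefore give
$$|R_j(\omega)|\le CS\big(\epsilon^{|\omega|}+o(1)\,\eta^{|\omega|}\big), \tag{C.8}$$
uniformly in $\omega$.

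**Step 3: choosing the directions.** Put $\nu_0=\nu(w_0)$, $\theta_0=w_0/\nu_0$ and $A=I+2w_0w_0^\top/\nu_0$. Then
$$w-\nu\theta_0=Au+|u|^2\theta_0.$$
On polynomials of degree at most $k_0+2n$, the operator $\nu D^{-1}\partial_{v_h}$ has $\|\cdot\|_\eta$-norm at most $C\epsilon/\eta\le C\eta^2$. Hence, for large $d$ and in operator norm,
$$T_h=v_h\cdot Au-\nu\,v_h\cdot(\theta_h-\theta_0)+O(\eta^2).$$
Let $J=\{h\le n:\theta_h\to\theta_0\}$. For $h\notin J$, the distance $|\theta_h-\theta_0|$ is eventually bounded below.

- For $h\in J$, choose any coordinate $i_h$ and put $v_h=A^{-1}e_{i_h}$. Then $T_h=e_{i_h}\cdot u+O(\eta^2)$.
- For $h\notin J$, put $v_h=-(\theta_h-\theta_0)/(\nu_0|\theta_h-\theta_0|^2)$. Then $T_h=1+O(\eta)$.

In both cases, $|v_h|$ and $|v_h\cdot\theta_h|$ are bounded.

**Step 4: the middle degrees.** We claim that, for $n\le|\gamma|\le k_0$,
$$|\Lambda(u^\gamma)|\le C\eta^{|\gamma|+1}(\mathcal N+S). \tag{C.9}$$
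Choose the $i_h$ so that $u^\gamma=u^\omega\prod_{h\in J}(e_{i_h}\cdot u)$ for some multi-index $\omega$.

Suppose first that $\omega\ne0$. Step 3 gives $\|T_1\cdots T_nu^\omega-u^\gamma\|_\eta\le C\eta^{|\gamma|+1}$. The left side of (C.7) vanishes for $j=n$. Also $\epsilon^{|\omega|}\le\eta^{|\omega|+n+1}\le\eta^{|\gamma|+1}$. So (C.8) proves (C.9).

Suppose now that $\omega=0$, so that $J=[n]$ and $|\gamma|=n$. The function $\mathcal D_1\cdots\mathcal D_{n-1}b$ is a multiple of $e^{D\theta_n\cdot w}$. Let $\pi$ be the probability measure proportional to $e^{D\theta_n\cdot w}\nu^{n-1}\chi\varrho$, and put $e=e_{i_n}$. Applying (C.7) with $j=n-1$ to the monomials $e\cdot u$ and $1$ gives
$$\Lambda\big(T_1\cdots T_{n-1}(e\cdot u)\big)+R_{n-1}(e)=\Big(\int e\cdot u\,d\pi\Big)\big[\Lambda(T_1\cdots T_{n-1}1)+R_{n-1}(0)\big].$$
The left side is $\Lambda(u^\gamma)+O(\eta^{n+1}(\mathcal N+S))$. The bracket on the right is $O(\mathcal N+S)$. It remains to show that $\pi$ concentrates at $w_0$.

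Let $\pi_0$ be the probability measure proportional to $e^{D\theta_n\cdot w}\varrho$. We have $\theta_n\to\theta_0$, and $w_0$ is the unique maximizer of $\theta_0\cdot w+\frac12\log\nu(w)$. So for every $\epsilon_1>0$, there is $c_1>0$ with $\pi_0(|u|>\epsilon_1)\le e^{-c_1d}$.

By (A.3) and Lemma C.1(b), $\chi=1$ on at least half of the $\varrho$-mass of $B(w_0,\epsilon_2)$. On this ball, $e^{D\theta_n\cdot w}$ varies by a factor of at most $e^{C\epsilon_2d}$. Hence $\int\nu^{n-1}\chi\,d\pi_0\ge C^{-1}e^{-C\epsilon_2d}$. Taking $C\epsilon_2<c_1$ gives $\pi(|u|>\epsilon_1)\to0$, uniformly on $\Omega$. This proves (C.9).

**Step 5: conclusion.** Put $\bar\Lambda=\max_{|\omega|<n}|\Lambda(u^\omega)|$. By (C.6) and (C.9),
$$\mathcal N\le\eta^{1-n}\bar\Lambda+C\eta(\mathcal N+S).$$
For small $\eta$, this gives $\mathcal N\le2\eta^{1-n}\bar\Lambda+C\eta S$. For fixed $\gamma$ with $|\gamma|\ge n$, we get
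$$|\Lambda(u^\gamma)|\le\eta^n\mathcal N\le C\eta(\bar\Lambda+S).$$

Apply Lemma C.1(c) to $g=u^\omega\mathbf 1\{|u|\le\epsilon\}$, for $\omega=\gamma$ and for all $|\omega|<n$. Outside a further event of probability $\delta$, this and (C.3) give $|M_\omega-\Lambda(u^\omega)|\le(C\epsilon^{|\omega|}+o(1))S$. Therefore
$$|M_\gamma|\le C\eta\Big(S+\max_{|\omega|<n}|M_\omega|\Big)$$
with probability at least $1-2\delta-o(1)$. Let $\eta\to0$, and then $\delta\to0$. ∎

## D Optimality

For the lower bounds, we may assume $\mathcal L=O(1)$.

### D.1 Consequences of a Bounded Loss

Define
$$\bar\ell=\mathbb E[\ell\mid w_1,\dots,w_L],\qquad s_k=\sum_la_lQ_k(t_l),\qquad \Gamma_K=\sigma^2+\sum_{k=1}^K\lambda_k.$$

**Lemma D.1.** *(i) $\|a\|=O_P(1)$.*

*(ii) If $\lambda_H>0$, then $\sum_la_lg(w_l)=O_P(1)$ for every fixed polynomial $g$ of degree less than $H$.*

*(iii) For every fixed $K$,*
$$\bar\ell\ge\sum_{k\le K}\lambda_k(1-s_k)^2+\mathbf 1\{\alpha=0\}\,\Gamma_K\|a\|^2-o_P(1).$$

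*Proof.* Given the projections, the $a_l$ are fixed and the $x_l$ are independent. Put $\bar Y_k(w)=\mathbb E[Y_k(x)\mid w]$, and let $\bar\Delta_k$ be the conditional mean of $\Delta_k$. Then
$$\mathbb E\big[\|\Delta_k\|^2\mid w_1,\dots,w_L\big]=\|\bar\Delta_k\|^2+\sum_la_l^2\big(1-\|\bar Y_k(w_l)\|^2\big).$$
Let $\xi,\xi'$ be independent uniform unit vectors in $\mathbb R^{d-m}$. Uniformly in $w$,
$$\|\bar Y_k(w)\|^2=\mathbb E\,Q_k\big(|w|^2+\nu(w)\,\xi\cdot\xi'\big)=|w|^{2k}+o(1).$$
Since $\bar\ell=O_P(1)$, $\lambda_1>0$ and $\max_l|w_l|\le\rho+o_P(1)$, the term $k=1$ proves (i).

For a unit vector $v\in\mathbb R^m$, pairing with $Y_k(v)$ gives
$$\Big|\sum_la_lQ_k(v\cdot w_l)-Q_k(v\cdot q)\Big|\le\|\bar\Delta_k\|.$$
The right side is $O_P(1)$ whenever $\lambda_k>0$. Taking $v=q$ proves (iii).

If $\lambda_H>0$, then $\lambda_k>0$ for all $k<H$ by Assumption 2.2. By (A.1) and induction on $k$, we get $\sum_la_l(v\cdot w_l)^k=O_P(1)$ for $k<H$. Finitely many such powers span the polynomials of degree less than $H$. This proves (ii). ∎

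### D.2 Lower Bound in Theorem 4.1

Pass to a subsequence along which $L/N_k\to\psi_k\in[0,\infty]$ for each $k<H$. Then $\psi_0=\infty$, and at most one $\psi_k$ lies in $(0,\infty)$.

If $\lambda_H>0$, apply Proposition C.3 to the single cluster of all $H$ heads. With Lemma D.1 and (A.1), it gives $s_k=o_P(1)$ for every fixed $k\ge H$. If $\lambda_H=0$, then $\lambda_k=0$ for all $k\ge H$, and these degrees do not contribute.

For $k<H$ with $\psi_k<\infty$, the sum $\sum_lQ_k(t_l)^2$ has mean $L/N_k$ and variance $O(L/N_k^2)=o(1)$. Cauchy–Schwarz gives
$$s_k^2\le\psi_k\|a\|^2+o_P(1).$$
So $s_k=o_P(1)$ if $\psi_k=0$. If $\psi_k\in(0,\infty)$, then
$$\lambda_k(1-s_k)^2+\Gamma_K\|a\|^2\ge\min_s\Big\{\lambda_k(1-s)^2+\frac{\Gamma_Ks^2}{\psi_k}\Big\}-o_P(1)=\frac{\lambda_k\Gamma_K}{\Gamma_K+\lambda_k\psi_k}-o_P(1).$$
Insert these bounds into Lemma D.1(iii) with $K\ge H$. Since $\bar\ell\ge0$, a constant lower bound in probability is also a lower bound for $\liminf\mathbb E\bar\ell$. Letting $K\to\infty$ gives (4.1). ∎

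### D.3 Upper Bound in Theorem 4.1

Work along the same kind of subsequence. Let $K$ be the largest $k<H$ with $\psi_k>0$. For $k\le K$, put $s_k^*=1$ if $\psi_k=\infty$, and $s_k^*=\lambda_k\psi_k/(\Gamma+\lambda_k\psi_k)$ otherwise. Put $s_k^*=0$ for $k>K$. Write $z_l=\sqrt d\,t_l$, and define
$$g(z)=\sum_{k\le K}s_k^*N_kQ_k(z/\sqrt d).$$
By (A.1), the coefficients of $g$ are $O(d^{K/2})=O(\sqrt L)$. Also $\mathbb Eg(z_1)=1$ and $\mathbb Eg(z_1)^2=\sum_k(s_k^*)^2N_k$.

**The Weights.** Let $Z(s)=\mathbb Ee^{sz_1}$, $\hat Z(s)=L^{-1}\sum_le^{sz_l}$ and $p_l(s)=e^{sz_l}/(L\hat Z(s))$. The polynomial
$$A_k(z)=\partial_s^k\big[e^{sz}/Z(s)\big]_{s=0}$$
is monic of degree $k$ with bounded coefficients, and $\mathbb EA_k(z_1)=0$ for $k\ge1$. Thus $g=\sum_{k\le K}b_kA_k$, with $b_0=1$ and $b_k=O(\sqrt L)$. Define
$$a_l=\sum_{k\le K}b_k\,\partial_s^kp_l(0).$$
For fixed $d$ and $L$, these weights are a uniform limit of finite differences at $s\in\{0,\tau,\dots,K\tau\}$ as $\tau\to0$. Their loss is therefore a limit of losses of isotropic smoothers with $K+1\le H$ heads.

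We have $\sum_la_l=1$, so $\Delta_0=0$. Moreover,
$$Lp_l(s)=\frac{e^{sz_l}}{Z(s)}\cdot\frac{Z(s)}{\hat Z(s)}.$$
Each Taylor coefficient of $Z/\hat Z-1$ is a polynomial in the centered empirical moments of the $z_l$, with bounded coefficients and no constant term. Its fourth moment is therefore $O(L^{-2})$. Hence
$$La_l=g(z_l)+e(z_l),$$
where $e$ is a random polynomial of degree less than $K$ whose coefficients have bounded fourth moments.

**The Loss.** Let $\Phi(x)=\big(\sqrt{\lambda^{(d)}_k}\,Y_k(x)\big)_{k\ge1}$, a Hilbert-space vector of constant norm. By (A.2),
$$\mathcal L=\mathbb E\Big\|\sum_la_l\Phi(x_l)-\Phi(q)\Big\|^2+\sigma^2\,\mathbb E\|a\|^2.$$

We first discard $e$. The monomial $z^j$ is a bounded combination of the polynomials $\sqrt{N_i}\,Q_i(z/\sqrt d)$. Since $\Phi$ has no degree-zero part, (A.1) gives $\|\mathbb Ez_1^j\Phi(x_1)\|=O(d^{-1/2})$. The average $L^{-1}\sum_lz_l^j\Phi(x_l)$ has fourth central moment $O(L^{-2})$. By Cauchy–Schwarz, $L^{-1}\sum_le(z_l)\Phi(x_l)\to0$ in mean square. Also $\mathbb E\sum_le(z_l)^2/L^2\to0$.

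For the weights $g(z_l)/L$, independence and (A.1) give the loss
$$\sum_{k\ge1}\lambda_k(1-s_k^*)^2+\Gamma\sum_{k\le K}(s_k^*)^2\frac{N_k}{L}+o(1).$$
By the choice of $s_k^*$, this equals (4.1). ∎

### D.4 Proof of Theorem 4.2(i)

If $\lambda_H=0$, then $\mathcal E_H(\rho)=0$ by Lagrange interpolation. So assume $\lambda_H>0$. For a cluster $\mathcal C$, denote its size, node, weight function and moments by $n_{\mathcal C}$, $w_{\mathcal C}$, $b_{\mathcal C}$ and $M^{\mathcal C}_\gamma$.

Apply Lemma B.1(ii) with $\epsilon$ less than half the distance between any two distinct nodes. Since $|\mu_h|\le e^{o(d)}$, the clusters have disjoint supports on the sample, up to an $\ell^1$ error $o_P(1)$. Hence $\|b_{\mathcal C}\|\le\|a\|+o_P(1)=O_P(1)$.

Let $\bar M$ be the maximum of $|M_\gamma^{\mathcal C}|$ over all $\mathcal C$ and all $|\gamma|<n_{\mathcal C}$. For every fixed polynomial $g$, Taylor expansion and Proposition C.3 give
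$$\sum_la_lg(w_l)=\sum_{\mathcal C}\sum_{|\gamma|<n_{\mathcal C}}M_\gamma^{\mathcal C}\,\frac{\partial^\gamma g(w_{\mathcal C})}{\gamma!}+o_P(1)(1+\bar M). \tag{D.1}$$

**The Low Moments Are Bounded.** Fix $\mathcal C$ and $|\gamma|<n_{\mathcal C}$. For each other cluster $\mathcal C'$, choose an affine function that equals $0$ at $w_{\mathcal C'}$ and $1$ at $w_{\mathcal C}$, and raise it to the power $n_{\mathcal C'}$. Let $P$ be the product of these powers. Let $g$ be $P$ times the Taylor polynomial of $(w-w_{\mathcal C})^\gamma/P$ at $w_{\mathcal C}$, of degree $n_{\mathcal C}-1$.

Then $\deg g<H$, and the double sum in (D.1) equals $M^{\mathcal C}_\gamma$. Lemma D.1(ii) gives $\bar M\le O_P(1)+o_P(1)\bar M$. Hence $\bar M=O_P(1)$.

**Comparison with $H$-Point Rules.** Put $r_{\mathcal C}=q\cdot w_{\mathcal C}\in[-\rho,\rho]$. By (D.1) and (A.1), $s_k=\tilde s_k+o_P(1)$ for each fixed $k$, where
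$$\tilde s_k=\sum_{\mathcal C}\sum_{i<n_{\mathcal C}}\frac{M^{\mathcal C}_{ie_1}}{i!}\,\frac{d^i}{dt^i}t^k\Big|_{t=r_{\mathcal C}}.$$
Replace the derivatives at $r_{\mathcal C}$ by finite differences on $n_{\mathcal C}$ points of $[-\rho,\rho]$. This shows that $(\tilde s_k)$ is a pointwise limit of sequences of the form $(\sum_{h\le H}\mu'_hr_h^k)_k$ with $r_h\in[-\rho,\rho]$.

Since $\rho<1$, the derivatives of $t^k$ of order less than $H$ are bounded on $[-\rho,\rho]$, uniformly in $k$. All these sequences are therefore bounded by $C\bar M$. Dominated convergence gives $\sum_k\lambda_k(1-\tilde s_k)^2\ge\mathcal E_H(\rho)$. By Lemma D.1(iii), for every fixed $K$,
$$\bar\ell\ge\mathcal E_H(\rho)-C(1+\bar M)^2\sum_{k>K}\lambda_k-o_P(1).$$
Since $\bar M=O_P(1)$, $\bar\ell\ge0$ and $K$ is arbitrary, we conclude that $\liminf\mathcal L\ge\mathcal E_H(\rho)$. ∎
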